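# A PHASE RULE FOR THE TURNPIKES OF RECURRENT VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous coercive integrands, convex in the velocity, whose dependence on time is driven by an aperiodic minimal flow on a compact metric space $\Omega$. They carry the $C^0$-type topology of Zaslavski's space of nonautonomous integrands. We prove that the number of turnpikes of a generic integrand, counted on bounded time windows, equals the covering dimension $d$ of $\Omega$. More precisely, the phases with at least $k$ bounded entire minimizers generically form a set of dimension $d+1-k$ if $k\le d$, and there are no such phases if $k>d$. The strong turnpike property is generic if $d=1$ and holds only on a nowhere dense set if $d\ge2$. For every integrand in this class, it is equivalent to the asymptotic coincidence of good functions.

*Mathematics subject classification*: primary 49J99, 54E52; secondary 37B05, 54F45.
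*Keywords and phrases*: covering dimension, good function, minimal flow, turnpike property.

## 1. Introduction and main results

This paper concerns the problems

$$\text{(P)}\qquad I^f(T_1,T_2,v):=\int_{T_1}^{T_2}f(t,v(t),v'(t))\,dt\to\min,\qquad v(T_1)=y,\quad v(T_2)=z,$$

on long intervals, where $v:[T_1,T_2]\to\mathbb R^n$ is absolutely continuous (a.c.). The infimum is denoted by $U^f(T_1,T_2,y,z)$. We call $v$ a *$\delta$-solution* if $I^f(T_1,T_2,v)\le U^f(T_1,T_2,v(T_1),v(T_2))+\delta$, and a *solution* if this holds with $\delta=0$. Put $B(N)=\{x\in\mathbb R^n:|x|\le N\}$.

Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. Zaslavski [18] works in a complete metric space $\mathcal M$ of continuous integrands on $[0,\infty)\times\mathbb R^n\times\mathbb R^n$. Its elements satisfy $f\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$, together with boundedness and continuity assumptions that are uniform in $t$.

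An integrand $f\in\mathcal M$ has the *strong turnpike property* (STP) if some bounded locally a.c. function $X_f$ satisfies the following condition. Given $K,\epsilon>0$, there are $\delta,L>0$ such that every $\delta$-solution $v$ on an interval $[T_1,T_2]\subset[0,\infty)$ of length at least $2L$, with endpoints in $B(K)$, satisfies $|v-X_f|\le\epsilon$ on $[T_1+L,T_2-L]$. Moreover, the estimate extends up to $T_i$ whenever $|v(T_i)-X_f(T_i)|\le\delta$.

A locally a.c. function $x$ on $[0,\infty)$ is *good* if, for every locally a.c. $y$, the difference $I^f(0,T,x)-I^f(0,T,y)$ is bounded above in $T$. For $f$ convex in $u$, Theorem 1.3 of [18] states that (STP) is equivalent to the conjunction of three properties.

- **(P1)** The difference of any two good functions tends to zero at infinity.
- **(P2)** $X_f$ is the unique overtaking optimal function starting from $X_f(0)$.
- **(P3)** Given $K,\epsilon>0$, there are $\gamma,l>0$ such that every $\gamma$-solution on an interval of length $l$, with endpoints in $B(K)$, is within $\epsilon$ of $X_f$ at some time.

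When the dependence on time is unrestricted, the turnpike property is generic [16, 17, 19]. The perturbations that prove this penalize the distance to a minimizer, and they need not preserve a structure such as quasi-periodicity. We ask what happens when that structure is prescribed. Does a generic integrand still have one turnpike? If not, how many does it have?

For an integer $k\ge1$, consider the following property of $f\in\mathcal M$.

- **(TP$_k$)** Given $K,\epsilon,l>0$, there are $\delta>0$ and $L>l$ for which the following holds. If $[\tau-L,\tau+L]\subset[T_1,T_2]\subset[0,\infty)$, then among any $k+1$ $\delta$-solutions on $[T_1,T_2]$ with endpoints in $B(K)$, two differ by at most $\epsilon$ throughout $[\tau-l,\tau+l]$.

The *number of turnpikes* $\nu(f)$ is the least $k$ for which (TP$_k$) holds, or $\infty$ if there is none.

Throughout the paper, $(\Omega,\rho)$ is a compact metric space with a continuous flow $(\omega,t)\mapsto\omega\cdot t$. Its points are called *phases*. We assume that the flow is *minimal* (every orbit, and hence every half-orbit, is dense) and *aperiodic* ($\omega\cdot t=\omega$ only if $t=0$). Let
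$$d=\dim\Omega\in\{1,2,\dots,\infty\}$$
be the covering dimension.

Write $\hat F=F+a+1$. Let $\mathcal M(\Omega)$ be the set of continuous functions $F:\Omega\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties.

- **(B.i)** $F(\omega,x,\cdot)$ is convex.
- **(B.ii)** $F(\omega,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$.
- **(B.iii)** Given $N,\epsilon>0$, there is $\delta>0$ such that
$$|F(\omega_1,x_1,u)-F(\omega_2,x_2,u)|\le\epsilon\hat F(\omega_1,x_1,u)$$
for all $u$, whenever $x_1,x_2\in B(N)$, $|x_1-x_2|\le\delta$ and $\rho(\omega_1,\omega_2)\le\delta$.

We give $\mathcal M(\Omega)$ the topology of uniform convergence of $\log\hat F$ on the sets $\Omega\times B(N)\times\mathbb R^n$. Conditions (B.i)–(B.iii) pass to such limits, so the space is completely metrizable. A property is *generic* if it holds on a residual set.

Put $F_\omega(t,x,u)=F(\omega\cdot t,x,u)$. For each $\omega$, the map $F\mapsto F_\omega|_{t\ge0}$ is a topological embedding into $\mathcal M$. Thus our topology is the one used in [18].

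Let $\mathcal X(F,\omega)$ be the set of bounded functions $x:\mathbb R\to\mathbb R^n$ that are solutions for $F_\omega$ on every compact interval. We call them *entire minimizers*. If $x\in\mathcal X(F,\omega)$, then $x(\cdot+t)\in\mathcal X(F,\omega\cdot t)$. Therefore the sets
$$\Omega_k(F)=\{\omega\in\Omega:\#\mathcal X(F,\omega)\ge k\}$$
are invariant under the flow.

**PROPOSITION 1.1.** *For all $F\in\mathcal M(\Omega)$ and $\omega\in\Omega$,*
$$\nu(F_\omega)=\sup\{k:\Omega_k(F)\ne\emptyset\}.$$

In this class, (P1) alone is enough for (STP).

**THEOREM 1.2.** *For $F\in\mathcal M(\Omega)$ and $\omega\in\Omega$, the following are equivalent:*

1. *$F_\omega$ has (STP);*
2. *$F_\omega$ has (P1);*
3. *$\mathcal X(F,\omega')$ is a singleton for every $\omega'\in\Omega$, that is, $\nu(F_\omega)=1$.*

Our main result has the form of the Gibbs phase rule: each additional minimizer costs one dimension.

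**THEOREM 1.3.** *A generic $F\in\mathcal M(\Omega)$ has the following properties.*

1. *For every integer $k$ with $1\le k\le d$,*
$$\dim\Omega_k(F)=d+1-k,$$
*and $\Omega_k(F)=\emptyset$ for $k>d$. In particular, $\nu(F_\omega)=d$ for all $\omega$.*
2. *For all $\omega$, distinct $x,y\in\mathcal X(F,\omega)$ never meet, but $\liminf_{t\to\pm\infty}|x(t)-y(t)|=0$.*
3. *For all $\omega$, the integrand $F_\omega$ has (P3), with any element of $\mathcal X(F,\omega)$ in the role of $X_f$.*

*Moreover, for each integer $k$ with $1\le k\le d$, the set of $F$ with $\Omega_k(F)\neq\emptyset$ contains an open dense set.*

**COROLLARY 1.4.** *If $d=1$, then for generic $F\in\mathcal M(\Omega)$ every $F_\omega$ has (STP). If $d\ge2$, then the set of $F$ for which some $F_\omega$ has (STP), or equivalently (P1), is nowhere dense.*

For example, a generic quasi-periodic integrand with $d\ge2$ prescribed rationally independent frequencies has exactly $d$ turnpikes. For almost periodic integrands with a prescribed countable noncyclic frequency group, $\Omega$ is the dual group and $d$ is the rank of the frequency group. So (STP) is generic precisely in the limit periodic case. It is also generic over the suspension of any infinite minimal subshift, such as a Sturmian one. We make no assertion about periodic flows or about smooth topologies.

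The closest earlier counting results concern minimizing measures of autonomous or time-periodic Tonelli Lagrangians. Mañé [11] proved generic uniqueness. Bernard and Contreras [3] proved that, after adding a generic potential, every member of a finite-dimensional convex family $A$ has at most $1+\dim A$ ergodic minimizing measures. For white noise forcing, the entire minimizer is almost surely unique under nondegeneracy assumptions [5]. That is a statement about almost every phase, whereas (STP) involves all phases. For autonomous integrands, results that derive turnpike properties from the asymptotics of good functions can be found in [19]. A recent survey of turnpike theory is [14].

In our setting the phases are not independent parameters: a perturbation near one phase acts on every orbit infinitely many times. The basic lemma of Section 4 removes this interaction. It forces all entire minimizers through a common arc, using a nonsmooth penalty; such penalties are known to produce exact arrival at a turnpike [7].

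Three other ideas are borrowed. The use of singular sets of concave value functions follows [3]. The creation of coexisting minimizers by a Bishop–Phelps argument follows Israel's construction of phase transitions [10]. Lemma 6.1 is a selection result of a known type [8, 12], and we include a direct proof.

Section 2 collects auxiliary facts, and Section 3 proves Proposition 1.1 and Theorem 1.2. After the basic lemma, Sections 5 and 6 give the lower and upper bounds, Section 7 treats intersections, and Section 8 completes the proof of Theorem 1.3.

## 2. Auxiliary results

We write $I^F_\omega$ and $U^F_\omega$ for the functionals of $F_\omega$, on arbitrary compact intervals of $\mathbb R$. A restriction of a $\delta$-solution is again a $\delta$-solution. A *potential* is a bounded continuous function $V:\Omega\times\mathbb R^n\to[0,\infty)$. Adding a potential preserves $\mathcal M(\Omega)$. We put $s_+=\max\{s,0\}$.

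Since $\Omega\times B(N)$ is compact and connected, (B.iii) gives a constant $C=C(F,N)$ such that
$$\hat F(\omega_1,x_1,u)\le C\hat F(\omega_2,x_2,u)\qquad(\omega_i\in\Omega,\ x_i\in B(N),\ u\in\mathbb R^n).\tag{2.1}$$
If $\psi(N)>0$ and $t_1,t_2\in[T_1,T_2]$, then (B.ii) gives
$$|x(t_2)-x(t_1)|\le N|t_2-t_1|+\frac1{\psi(N)}\int_{T_1}^{T_2}\hat F(\omega\cdot t,x,x')\,dt.\tag{2.2}$$

We use the following known facts. Assertion (1) is Tonelli's theorem (see [2]). The others follow from Propositions 1.1, 2.3 and 2.4 of [18], respectively.

**PROPOSITION 2.1.** *Fix $F\in\mathcal M(\Omega)$ and $\omega\in\Omega$.*

1. *If $x_i(T_1)$ and $I^F_\omega(T_1,T_2,x_i)$ are bounded, then a subsequence converges uniformly to an a.c. function $x$ with $I^F_\omega(T_1,T_2,x)\le\liminf I^F_\omega(T_1,T_2,x_i)$. In particular, (P) has a solution.*
2. *A bounded locally a.c. function is good for $F_\omega$ if and only if, for some $M$, it is an $M$-solution on every $[0,T]$.*
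3. *$U^F_\omega(T_1,T_2,\cdot,\cdot)$ is continuous.*
4. *For each $K>0$ there are $R>0$ and a neighborhood $\mathcal U$ of $F$ with the following property. If $G\in\mathcal U$, then every $2$-solution for $G_\omega$ on a subinterval of $[0,\infty)$ of length at least $1$, with endpoints in $B(K)$, stays in $B(R)$.*

**PROPOSITION 2.2.** *For fixed $T_1<T_2$, the function $U^F_\omega(T_1,T_2,y,z)$ is jointly continuous in $(F,\omega,y,z)$. Suppose that $(F_i,\omega_i)\to(F,\omega)$, that $\delta_i\to0$, and that $x_i$ are $\delta_i$-solutions for $(F_i)_{\omega_i}$ on $[T_1,T_2]$ with bounded endpoints. Then a subsequence converges uniformly to a solution for $F_\omega$.*

PROOF. By (B.iii), for each $N$,
$$\hat F_i(\omega_i\cdot t,x,u)/\hat F(\omega\cdot t,x,u)\to1\quad\text{uniformly on }[T_1,T_2]\times B(N)\times\mathbb R^n.\tag{2.3}$$
Consider all $1$-solutions for $(F_i)_{\omega_i}$ or $F_\omega$ with endpoints in $B(K)$. Comparison with affine functions bounds their costs, and (2.2) then confines them to one ball. By (2.3), the two functionals differ by $o(1)$ uniformly on these functions. Hence $U^{F_i}_{\omega_i}\to U^F_\omega$ uniformly on $B(K)^2$. Both assertions now follow from Proposition 2.1(1) and (3). □

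**PROPOSITION 2.3.** *Given $F$ and $K$, there are $R>0$ and a neighborhood $\mathcal U$ of $F$ such that, for all $G\in\mathcal U$ and $\omega\in\Omega$, the following functions stay in $B(R)$:*

1. *the $1$-solutions for $G_\omega$ on intervals of length at least $1$ with endpoints in $B(K)$;*
2. *the elements of $\mathcal X(G,\omega)$.*

PROOF. Put $C=1+\max_\omega F(\omega,0,0)$, and enlarge $K$ so that $\psi(K)-a\ge C+1$. Take $R$ and $\mathcal U$ from Proposition 2.1(4) for one phase $\omega_0$. Shrink $\mathcal U$ so that $G(\cdot,0,0)\le C$ for $G\in\mathcal U$.

Choose $s_i\to\infty$ with $\omega_0\cdot s_i\to\omega$. By (2.3) and Proposition 2.2, a given $1$-solution for $G_\omega$ is a $2$-solution for $G_{\omega_0\cdot s_i}$ when $i$ is large. A translation by $s_i$ proves (1).

Let $x\in\mathcal X(G,\omega)$. Compare it with a function that goes to $0$ in unit time, rests there, and returns to $x$ in unit time. This shows that $I^G_\omega(T_1,T_2,x)-C(T_2-T_1)$ is bounded above for $T_2\ge T_1+2$. By (B.ii), $x$ cannot stay outside $B(K)$ on a half-line. Thus (2) follows from (1). □

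Propositions 2.2 and 2.3 and a diagonal argument give the next statement.

**PROPOSITION 2.4.** *Let $(F_i,\omega_i)\to(F,\omega)$. Suppose that either $x_i\in\mathcal X(F_i,\omega_i)$, or $x_i$ are $\delta_i$-solutions for $(F_i)_{\omega_i}$ with bounded endpoints, on intervals exhausting $\mathbb R$, where $\delta_i\to0$. Then a subsequence converges locally uniformly to an element of $\mathcal X(F,\omega)$. In particular, $\mathcal X(F,\omega)\ne\emptyset$.*

**PROPOSITION 2.5.** *Let $x\in\mathcal X(F,\omega)$, and let $y:[0,\infty)\to\mathbb R^n$ be bounded and a solution for $F_\omega$ on every $[0,T]$. Suppose that $y(0)=x(0)$ and $\liminf_{t\to\infty}|x(t)-y(t)|=0$. Then the function $z$ equal to $x$ on $(-\infty,0]$ and to $y$ on $[0,\infty)$ belongs to $\mathcal X(F,\omega)$. The same holds with time reversed.*

PROOF. Choose $t_i\to\infty$ with $|x(t_i)-y(t_i)|\to0$. The function $(\omega',\xi,\eta)\mapsto U^F_{\omega'}(0,1,\xi,\eta)$ is uniformly continuous on compact sets. So one can pass from either of $x,y$ to the other during $[t_i,t_i+1]$, at a cost that exceeds the cost of the latter by $o(1)$. The minimality of $y$ and of $x$ gives, for $T>0$,
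$$I^F_\omega(0,t_i,y)\le I^F_\omega(0,t_i,x)+o(1),$$
$$I^F_\omega(-T,t_i,x)\le U^F_\omega(-T,t_i,x(-T),y(t_i))+o(1).$$
Thus $z$ is an $o(1)$-solution on $[-T,t_i]$, and hence a solution on $[-T,T]$. □

We need three facts about the dimension of separable metric spaces; see [6].

- **(D1)** Dimension is monotone under inclusion. A countable union of closed sets of dimension at most $m$ has dimension at most $m$. Also $\dim(A\times[0,1])\le\dim A+1$, with equality for nonempty compact $A$ [9].
- **(D2)** If $\dim P\le m<\infty$ and $0\le j\le m$, there is an $F_\sigma$ set $A\subset P$ with $\dim A\le j$ and $\dim(P\setminus A)\le m-j-1$. (The boundaries of a suitable countable base give the case $j=m-1$. Iteration and the addition theorem give the rest.)
- **(D3)** Let $C$ be compact with $\dim C\le j$, and let $\mathcal W_0,\dots,\mathcal W_j$ be open covers of $C$. There are finite families $\mathcal W'_0,\dots,\mathcal W'_j$, each consisting of pairwise disjoint open sets, which together cover $C$, and such that every member of $\mathcal W'_k$ lies in a member of $\mathcal W_k$ [13].

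For $T\ge1$, a compact set $P\subset\Omega$ is a *$T$-section* if $(p,t)\mapsto p\cdot t$ is injective on $P\times[-T,T]$ and $P\cdot[-1,1]$ has nonempty interior.

**PROPOSITION 2.6.** *For each $T\ge1$, every $\omega_0\in\Omega$ lies in $T$-sections of arbitrarily small diameter. Every $T$-section has dimension $d-1$.*

PROOF. We use the classical construction of Whitney and Bebutov. Put $h(\omega)=\int_0^1\rho(\omega\cdot s,\omega_0)\,ds$. The derivative
$$\frac{d}{dt}h(\omega\cdot t)=\rho(\omega\cdot(t+1),\omega_0)-\rho(\omega\cdot t,\omega_0)$$
is positive for $(\omega,t)$ near $(\omega_0,0)$. Let
$$P_\eta=\{p:\rho(p,\omega_0)\le\eta,\ h(p)=h(\omega_0)\}.$$
By the intermediate value theorem, $P_\eta\cdot[-1,1]$ is a neighborhood of $\omega_0$.

If injectivity failed for a sequence $\eta_i\to0$, we would have $p_i=p_i'\cdot t_i$ with $p_i,p_i'\in P_{\eta_i}$ and $0<|t_i|\le2T$. Aperiodicity forces $t_i\to0$, which contradicts the positivity of the derivative.

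Finally, if $P$ is a $T$-section, minimality implies that finitely many translates of $P\cdot[-1,1]$ cover $\Omega$. Hence $d=\dim P+1$ by (D1). □

## 3. Proofs of Proposition 1.1 and Theorem 1.2

PROOF OF PROPOSITION 1.1. Suppose that (TP$_k$) fails for $F_\omega$ and some $K,\epsilon,l$. Take counterexamples with $\delta_i\to0$, $L_i\to\infty$ and centers $\tau_i$. We may assume that $\omega\cdot\tau_i\to\omega'$. After translation by $\tau_i$, Proposition 2.4 gives $k+1$ elements of $\mathcal X(F,\omega')$ whose mutual uniform distances on $[-l,l]$ are at least $\epsilon$. So $\Omega_{k+1}(F)\ne\emptyset$.

Conversely, let $x_0,\dots,x_k\in\mathcal X(F,\omega')$ be distinct. Choose $K$ bounding them, and $l,\epsilon$ such that their mutual uniform distances on $[-l,l]$ exceed $\epsilon$. Let $\delta>0$ and $L>l$. If $\tau\ge L$ and $\omega\cdot\tau$ is close enough to $\omega'$, then the functions $x_i(\cdot-\tau)$ are $\delta$-solutions for $F_\omega$ on $[\tau-L,\tau+L]$. Thus (TP$_k$) fails. □

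PROOF OF THEOREM 1.2. The implication (1)⇒(2) is part of [18, Theorem 1.3].

(2)⇒(3). We first show that
$$\liminf_{t\to\pm\infty}|y(t)-z(t)|=0\qquad(\omega'\in\Omega,\ y,z\in\mathcal X(F,\omega')).\tag{3.1}$$
Otherwise $|y-z|\ge\epsilon>0$ on a half-line. Choose $t_i$ tending to infinity along this half-line, with $\omega'\cdot t_i\to\omega$. Proposition 2.4 gives two elements of $\mathcal X(F,\omega)$ that are at least $\epsilon$ apart at all times. Both are good by Proposition 2.1(2), contrary to (P1).

Suppose now that some $\mathcal X(F,\omega')$ has two elements. After a translation, their values at $0$ differ. Fix $x\in\mathcal X(F,\omega)$. Choose $t_i\to\infty$ such that $\omega\cdot t_i\to\omega'$ and $x(t_i+\cdot)\to z\in\mathcal X(F,\omega')$. There is $y\in\mathcal X(F,\omega')$ with $y(0)\ne z(0)$.

By (3.1), we can choose $s<0<s'$ at which $|y-z|$ is arbitrarily small. As in Proposition 2.5, the minimality of $y$ gives $I^F_{\omega'}(s,s',y)\le I^F_{\omega'}(s,s',z)+o(1)$. Consider a function that passes from $z$ to $y$ during $[s-1,s]$, follows $y$, and returns to $z$ during $[s',s'+1]$. It shows that for each $k\ge1$ there are $\alpha_k<-1$ and $\beta_k>1$ with
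$$U^F_{\omega'}(\alpha_k,0,z(\alpha_k),y(0))+U^F_{\omega'}(0,\beta_k,y(0),z(\beta_k))<U^F_{\omega'}(\alpha_k,\beta_k,z(\alpha_k),z(\beta_k))+2^{-k}.$$
By Proposition 2.2, for large $i$ this remains true with $\omega'$ and $z$ replaced by $\omega\cdot t_i$ and $x(t_i+\cdot)$. Choose such indices $i_k$ so that the intervals $J_k=t_{i_k}+[\alpha_k,\beta_k]$ are disjoint and lie in $(0,\infty)$.

On each $J_k$, replace $x$ by two consecutive solutions that meet at the point $y(0)$ at time $t_{i_k}$, keeping the endpoints. The resulting function $v$ is bounded by Proposition 2.3. It is a $1$-solution on $[0,T]$ whenever $T\notin\bigcup J_k$, and hence for every $T>0$. So $v$ and $x$ are both good. But
$$|v(t_{i_k})-x(t_{i_k})|\to|y(0)-z(0)|>0,$$
contrary to (P1).

(3)⇒(1). The unique element of $\mathcal X(F,\omega')$ has the form $t\mapsto X(\omega'\cdot t)$, where $X:\Omega\to\mathbb R^n$ is continuous by Proposition 2.4. Let $K,\epsilon>0$. The same proposition gives $\delta_0,L_0>0$ such that, for every phase $\omega'$, each $\delta_0$-solution $v$ with endpoints in $B(K)$ satisfies
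$$|v(t)-X(\omega'\cdot t)|\le\epsilon\qquad(T_1+L_0\le t\le T_2-L_0).\tag{3.2}$$

We claim that the estimate also holds on $[T_1,T_1+L_0]$ if $v$ is a $\delta$-solution, $|v(T_1)-X(\omega'\cdot T_1)|\le\delta$ and $T_2-T_1\ge2L$, provided that $\delta$ is small and $L$ is large. Otherwise, translate $T_1$ to $0$ in a sequence of counterexamples and pass to a limit. We obtain a phase $\omega^*$ and a bounded function $y$ that is a solution on every $[0,T]$, starts at $X(\omega^*)$, and differs from $t\mapsto X(\omega^*\cdot t)$.

Since $\epsilon$ in (3.2) is arbitrary, $|y(t)-X(\omega^*\cdot t)|\to0$ as $t\to\infty$. Proposition 2.5 then gives a second element of $\mathcal X(F,\omega^*)$, a contradiction. The right endpoint is treated in the same way. Thus $F_\omega$ has (STP), with turnpike $t\mapsto X(\omega\cdot t)$. □

## 4. Basic lemma

**LEMMA 4.1 (Basic Lemma).** *Let $\mathcal U\subset\mathcal M(\Omega)$ be open and nonempty. There are $G\in\mathcal M(\Omega)$, numbers $r,R>0$ and $L\ge1$, a $3L$-section $P$, and a continuous function $Z:\mathbb R\to\mathbb R^n$ with the following properties.*

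- *(a) For every potential $V\le r$ we have $G+V\in\mathcal U$, and all entire minimizers of $G+V$ stay in $B(R)$.*
- *(b) For $|t|\le3L$, the value $G(p\cdot t,x,u)$ does not depend on $p\in P$.*
- *(c) Let $V\le r$ be a potential, $p\in P$ and $|\tau|\le2L$. If $V(p\cdot t,Z(t))=0$ for $|t-\tau|\le L$, then every $x\in\mathcal X(G+V,p)$ coincides with $Z$ on $[\tau-1,\tau+1]$.*

PROOF. Fix $F\in\mathcal U$. By Proposition 2.3, we may shrink $\mathcal U$ so that all entire minimizers of its elements stay in a ball $B(R)$. Choose $N>0$ and $r\in(0,1)$ so that $\mathcal U$ contains every $H\in\mathcal M(\Omega)$ with $|H-F|\le3r\hat F$ on $\Omega\times B(N)\times\mathbb R^n$. Fix $\omega_0\in\Omega$ and $Z\in\mathcal X(F,\omega_0)$, and put $f=F_{\omega_0}$.

*The penalty.* For $0<h\le1$, let $m_h(s)$ be the supremum of
$$|U^F_\omega(0,h,y,z)-U^F_\omega(0,h,y',z')|$$
over $\omega\in\Omega$ and $y,z,y',z'\in B(R)$ with $|y-y'|,|z-z'|\le s$. By Proposition 2.2, $m_h(s)$ is finite and tends to $0$ as $s\to0$. The same is then true of
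$$\mu(s)=\inf_{0<h\le1}\,\bigl(4m_h(s)+4h\bigr).$$
Choose $2R=s_0>s_1>\cdots$ tending to $0$, with $\mu(s_k)\le r4^{-k}$ for $k\ge1$. Let $\theta:[0,\infty)\to[0,r]$ be continuous and nondecreasing, with $\theta(s_k)=r2^{-k}$. Then $\theta$ vanishes exactly at $0$. Put
$$l_k=2^{k+1}\mu(s_k)/r+2^{-k},\qquad L=1+\sum_{k\ge0}l_k<\infty.$$
These numbers satisfy
$$l_k\,\theta(s_{k+1})>\mu(s_k).\tag{4.1}$$

*The integrand.* Take $\delta$ from (B.iii) for $N$ and $\epsilon=r$. Choose a $3L$-section $P\ni\omega_0$ so small that $\rho(p\cdot t,\omega_0\cdot t)<\delta$ for $p\in P$ and $|t|\le3L$. By Tietze's theorem there is a continuous $\sigma:\Omega\to[-3L,3L]$ with $\sigma(p\cdot t)=t$ for these $p$ and $t$.

Let $\chi:\Omega\to[0,1]$ be continuous, equal to $1$ on $P\cdot[-3L,3L]$, and equal to $0$ wherever $\rho(\omega,\omega_0\cdot\sigma(\omega))\ge\delta$. Define
$$G(\omega,x,u)=\chi(\omega)F(\omega_0\cdot\sigma(\omega),x,u)+(1-\chi(\omega))F(\omega,x,u)+\theta\bigl(|x-Z(\sigma(\omega))|\bigr).$$
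Conditions (B.i) and (B.ii) are immediate. Condition (B.iii) follows from the same condition for $F$ and from (2.1). On $\Omega\times B(N)\times\mathbb R^n$ we have $|G-F|\le2r\hat F$, which gives (a). Also
$$G(p\cdot t,x,u)=f(t,x,u)+\theta(|x-Z(t)|)\qquad(p\in P,\ |t|\le3L),$$
which gives (b).

*Proof of (c).* Put $Q(t,y)=\theta(|y-Z(t)|)+V(p\cdot t,y)$, so that $0\le Q\le2$. On $[\tau-L,\tau+L]$, the function $x$ is a solution for $f+Q$, and $Q$ vanishes along $Z$.

Let $[t_1,t_2]$ be a subinterval of length at least $2$ with $|x(t_i)-Z(t_i)|\le s$ for $i=1,2$, and let $0<h\le1$. Compare $x$ with the function that equals $Z$ on $[t_1+h,t_2-h]$ and is joined to the endpoints of $x$ by solutions for $f$. We get
$$I^f(t_1,t_2,x)+\int_{t_1}^{t_2}Q(t,x(t))\,dt\le I^f(t_1,t_2,Z)+2m_h(s)+4h.$$
Next compare $Z$ on $[t_1-h,t_2+h]$ with the function that equals $x$ on $[t_1,t_2]$ and is joined to the endpoints of $Z$ by solutions for $f$. We get
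$$I^f(t_1,t_2,Z)\le I^f(t_1,t_2,x)+2m_h(s).$$
Adding these inequalities and taking the infimum over $h$, we obtain
$$\int_{t_1}^{t_2}\theta(|x(t)-Z(t)|)\,dt\le\mu(s).\tag{4.2}$$

We now construct nested intervals $[\alpha_k,\beta_k]$ at whose endpoints $|x-Z|\le s_k$. Start with $[\alpha_0,\beta_0]=[\tau-L,\tau+L]$. Given $[\alpha_k,\beta_k]$, inequalities (4.1) and (4.2) provide points
$$\alpha_{k+1}\in[\alpha_k,\alpha_k+l_k],\qquad\beta_{k+1}\in[\beta_k-l_k,\beta_k]$$
at which $|x-Z|\le s_{k+1}$. By the choice of $L$, we always have $\alpha_k+l_k\le\tau-1$ and $\beta_k-l_k\ge\tau+1$, so the construction continues indefinitely. Hence
$$\int_{\tau-1}^{\tau+1}\theta(|x-Z|)\,dt\le\mu(s_k)\to0,$$
and $x=Z$ on $[\tau-1,\tau+1]$. □

## 5. The lower bound

We use the Brøndsted–Rockafellar theorem [4] in the following form. Let $\phi$ be continuous and concave on a Banach space $E$. Suppose that $\lambda\in E^*$ satisfies $\phi(W)\le\phi(0)+\lambda(W)+\epsilon^2$ for all $W\in E$. Then at some $W$ with $\|W\|\le\epsilon$, the function $\phi$ has a supergradient $\lambda'$ with $\|\lambda'-\lambda\|\le\epsilon$.

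**LEMMA 5.1.** *Let $g=G_\omega$, where $G\in\mathcal M(\Omega)$. Let $b\ge2$, $y,z\in\mathbb R^n$, $r>0$, and let $q\ge1$ be an integer. There are a continuous function $W:\mathbb R\times\mathbb R^n\to[0,r/2]$ vanishing for $|t|\ge1$, a time $t^*\in(-1,1)$, and solutions $Y_1,\dots,Y_q$ for $g+W$ on $[-b,b]$ from $y$ to $z$, such that the points $Y_j(t^*)$ are distinct.*

PROOF. Let $E=C_0((-1,1)\times\mathbb R^n)$, with its elements extended by zero. For $W\in E$ put $\phi(W)=U^{g+W}(-b,b,y,z)$. This function is concave and Lipschitz. Let $\epsilon=\min\{r/4,1/q\}$.

Take a solution for $g$ from $y$ to $z$. Translate its restriction to $[-1,1]$ by $q$ distinct small vectors, and join the translates to $y$ and $z$ by solutions. By (B.iii) and Proposition 2.2, this gives $\epsilon^2$-solutions $Z_1,\dots,Z_q$ whose values are distinct at every $t\in[-1,1]$. The measure
$$\lambda(W)=\frac1q\sum_{j=1}^q\int_{-1}^1W(t,Z_j(t))\,dt$$
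satisfies $\phi(W)\le\phi(0)+\lambda(W)+\epsilon^2$. Let $W$ and $\lambda'$ be given by the Brøndsted–Rockafellar theorem.

Let $\Gamma$ be the union of the graphs of all solutions for $g+W$ from $y$ to $z$. It is compact by Proposition 2.1(1). Suppose that $W'\in E$ has compact support disjoint from $\Gamma$. By the same compactness statement, the solutions for $g+W+sW'$ also avoid this support when $|s|$ is small. For these $s$ we have $\phi(W+sW')=\phi(W)$, and so $\lambda'(W')=0$.

Thus the measure $\lambda'$ vanishes off $\Gamma$, and $\lambda$ gives mass at most $\epsilon$ to the complement of $\Gamma$. In other words,
$$\sum_{j=1}^q\operatorname{meas}\{t\in(-1,1):(t,Z_j(t))\notin\Gamma\}\le q\epsilon\le1.$$
Hence there is $t^*\in(-1,1)$ at which all $q$ points $(t^*,Z_j(t^*))$ lie in $\Gamma$. Choose solutions $Y_j$ through them. Finally, add to $W$ the continuous function $t\mapsto\sup_x|W(t,x)|$. This does not change the solutions, and the sum takes values in $[0,r/2]$. □

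The *multiplicity* of a finite family of sets is the largest number of its members with a common point.

**LEMMA 5.2.** *Let $P$ be a compact metric space with $\dim P\ge m$, where $m\ge0$ is an integer. There is an open cover $O_1,\dots,O_q$ of $P$ with the following property. If closed sets $C_j\subset O_j$ cover $P$ and $1\le k\le m+1$, then the compact set $M$ of points lying in at least $k$ of the $C_j$ has $\dim M\ge m+1-k$.*

PROOF. By the definition of dimension, some finite open cover $\{O_j\}$ has no finite open refinement of multiplicity at most $m$. Suppose that $\dim M\le m-k$.

A finite family of closed subsets of $P$ can be enlarged to open sets without increasing its multiplicity. Hence $M$ is covered by finitely many open subsets of $P$, each lying in some $O_j$, with multiplicity at most $m-k+1$. Let $O$ be their union. The closed sets $C_j\setminus O$ have multiplicity at most $k-1$, and we enlarge them in the same way inside $O_j$. Together the two families form a refinement of multiplicity at most $m$, a contradiction. □

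**PROPOSITION 5.3.** *Let $m$ be an integer with $0\le m\le d-1$. For all $H$ in an open dense subset of $\mathcal M(\Omega)$,*
$$\dim\Omega_k(H)\ge m+2-k\qquad(1\le k\le m+1).$$

PROOF. Apply Lemma 4.1 to an arbitrary nonempty open set $\mathcal U$. Since $\dim P=d-1\ge m$, Lemma 5.2 provides a cover $O_1,\dots,O_q$ of $P$. Choose continuous functions $\beta_j:P\to[0,1]$ whose zero sets $A_j$ cover $P$ and satisfy $A_j\subset O_j$.

By (b), the integrands $G_p$, $p\in P$, agree for $|t|\le3L$. Apply Lemma 5.1 to one of them, $g$, with $b=2L$ and endpoints $Z(\pm2L)$. For $p\in P$ and $|t|\le3L$, define
$$V(p\cdot t,x)=W(t,x)+\frac r2(1-|t|)_+\min\Bigl\{1,\ \min_j\bigl(\beta_j(p)+|x-Y_j(t)|\bigr)\Bigr\}.\tag{5.1}$$
Extend $V$ to a potential $V\le r$ by Tietze's theorem. Then $G+V\in\mathcal U$.

Let $p\in P$ and $x\in\mathcal X(G+V,p)$. Expression (5.1) vanishes for $|t|\ge1$. Hence (c), with $\tau=\pm2L$, gives $x(\pm2L)=Z(\pm2L)$.

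Choose $i$ with $p\in A_i$. The function $Y_i$ has the same endpoints as $x$, it minimizes the cost for $g+W$, and the second term of (5.1) vanishes along it. Therefore this term also vanishes along $x$. In particular, $x(t^*)=Y_j(t^*)$ for some $j$ with $p\in A_j$.

Let $B_j$ be pairwise disjoint closed balls centered at the points $Y_j(t^*)$. We have shown that, for $H=G+V$,
$$\{(p,x(t^*)):p\in P,\ x\in\mathcal X(H,p)\}\subset\bigcup_jO_j\times\operatorname{int}B_j.$$
By Proposition 2.4, this inclusion persists for all $H$ in a neighborhood of $G+V$. For such $H$, the sets
$$C_j=\{p\in P:x(t^*)\in B_j\text{ for some }x\in\mathcal X(H,p)\}$$
are closed, cover $P$, and satisfy $C_j\subset O_j$. The set $M$ of Lemma 5.2 lies in $\Omega_k(H)$, and by invariance so does $M\cdot[-1,1]$. By (D1), the latter set has dimension at least $m+2-k$. □

## 6. The upper bound

We use the following theorem of Zajíček [15]. Let $\phi$ be a finite concave function on an open convex subset of $\mathbb R^q$, and let $1\le k\le q$. Then the set of points at which the superdifferential of $\phi$ has affine dimension at least $k$ is covered by countably many Lipschitz images of $\mathbb R^{q-k}$.

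**LEMMA 6.1.** *Let $C$ be a compact metric space with $\dim C\le j<q$, and let $\Lambda\subset\mathbb R^q$ be nonempty, open and convex. Let $\Sigma$ be closed in $C\times\Lambda$. Suppose that each fiber $\Sigma_p$ is covered by countably many Lipschitz images of $\mathbb R^{q-j-1}$. Then the graph of some continuous map $c:C\to\Lambda$ is disjoint from $\Sigma$.*

PROOF. We construct finite families $\mathcal K_0,\dots,\mathcal K_j$ of closed subsets of $C$, with a point of $\Lambda$ attached to each member. The interiors of the members of each family will cover $C$, and the following condition will hold.

(∗) If some members, taken from distinct families, all contain $p$, then the convex hull of their attached points is disjoint from $\Sigma_p$.

Suppose that the families with indices less than $k$ have been constructed, where $0\le k\le j$. Fix $p\in C$, and let $Q_p$ be the union of the convex hulls in (∗) for these families. It is a compact polyhedron of dimension at most $k-1$, empty if $k=0$, and it is disjoint from $\Sigma_p$.

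Consider the union of $\Sigma_p$ and
$$\{w+t(s-w):w\in Q_p,\ s\in\Sigma_p,\ t\ge1\}.$$
It is covered by countably many Lipschitz images of subsets of Euclidean spaces of dimension at most $(q-j-1)+k\le q-1$. So it has measure zero, and we can choose $v\in\Lambda$ outside it.

The compact set consisting of $v$ and the segments $[w,v]$, $w\in Q_p$, is disjoint from $\Sigma_p$. Hence it is disjoint from $\Sigma_{p'}$ for all $p'$ in a closed neighborhood $K$ of $p$. Shrink $K$ so that it misses all earlier members that do not contain $p$, and attach $v$ to it. Finitely many of these neighborhoods have interiors covering $C$. They form $\mathcal K_k$, and (∗) is preserved.

Apply (D3) to these $j+1$ covers, and take a partition of unity subordinate to the resulting cover. Use it to form a convex combination $c(p)$ of the attached points. At each $p$, at most one point from each family is used, so $c(p)\notin\Sigma_p$ by (∗). □

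**PROPOSITION 6.2.** *Let $C$ be a compact subset of a $1$-section, with $\dim C\le j$ for an integer $j\ge0$. For generic $F$ and every $p\in C$, the set $\{x(0):x\in\mathcal X(F,p)\}$ has at most $j+1$ points.*

PROOF. Fix $\epsilon>0$. For compact $C'\subset C$, let $\mathcal A(C')$ be the set of $F$ such that no $p\in C'$ admits $j+2$ elements of $\mathcal X(F,p)$ whose values at $0$ are pairwise at least $\epsilon$ apart. This set is open by Proposition 2.4. It suffices to prove that $\mathcal A(C)$ is dense for every $\epsilon$.

*Step 1: reduction to a finite interval.* Apply Lemma 4.1 to an arbitrary nonempty open set $\mathcal U$. The compact set
$$D=\{(p\cdot t,Z(t)):p\in P,\ |t|\le L\}\subset\Omega\times\mathbb R^n$$
has at most one point over each phase. Let $\mathcal V$ be the set of potentials $V\le r$ that vanish on $D$, with the uniform metric.

Let $O$ be the interior of $P\cdot[-1,1]$. Define a continuous map $\zeta:O\to\mathbb R^n$ by $\zeta(p\cdot t)=Z(t)$, where $p\in P$ and $|t|\le1$. By (c) with $\tau=0$ and a translation,
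$$x(t)=\zeta(\omega\cdot t)\quad\text{whenever }V\in\mathcal V,\ x\in\mathcal X(G+V,\omega),\ \omega\cdot t\in O.\tag{6.1}$$

Given $p_0\in C$, choose $T_1<-1$ and $T_2>1$ with $p_0\cdot T_i\in O$. A sufficiently small compact neighborhood $C'$ of $p_0$ in $C$ satisfies $C'\cdot T_i\subset O$. We can also arrange that $(p,t)\mapsto p\cdot t$ is injective on $C'\times[T_1,T_2]$. Indeed, as in Proposition 2.6, failure for arbitrarily small $C'$ would give nonzero return times tending to $0$, which is impossible in a $1$-section.

Finitely many such sets $C'$ cover $C$. It therefore suffices to show that each of the open sets $\{V\in\mathcal V:G+V\in\mathcal A(C')\}$ is dense in $\mathcal V$. Fix $C'$, and fix $V\in\mathcal V$ with $\sup V<r$. Such $V$ are dense in $\mathcal V$.

*Step 2: a finite family of perturbations.* By (a) and (2.2), there is $h\in(0,1)$ such that every entire minimizer $x$ of every integrand in $G+\mathcal V$ satisfies
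$$|x(0)|\le R,\qquad|x(t)-x(0)|\le\epsilon/8\quad(|t|\le h).\tag{6.2}$$
Let $y_1,\dots,y_q$ be an $\epsilon/8$-net of $B(R)$, with $q>j$. Let $\sigma:\Omega\to\mathbb R$ be continuous, with $\sigma(p\cdot t)=t$ for $(p,t)\in C'\times[T_1,T_2]$. Define potentials
$$\Phi_l(\omega,x)=\min\{1,\operatorname{dist}((\omega,x),D)\}\,(h-|\sigma(\omega)|)_+\,(\epsilon/3-|x-y_l|)_+.$$
Let $\eta>0$ be so small that $V+\eta\sum_l\Phi_l\le r$, and put $\Lambda=(0,\eta)^q$. For $c\in\Lambda$ and $p\in C'$, set
$$H_c=G+V+\sum_lc_l\Phi_l,\qquad\phi_p(c)=U^{H_c}_p\bigl(T_1,T_2,\zeta(p\cdot T_1),\zeta(p\cdot T_2)\bigr).$$
The function $\phi_p$ is concave. If $x$ solves the problem defining $\phi_p(c)$, then
$$\xi(x)=\Bigl(\int_{T_1}^{T_2}\Phi_l(p\cdot t,x(t))\,dt\Bigr)_{l=1}^q$$
is a supergradient of $\phi_p$ at $c$.

Let $\Sigma$ be the set of $(p,c)\in C'\times\Lambda$ for which this problem has solutions $x_0,\dots,x_{j+1}$ that satisfy (6.2) and have values at $0$ pairwise at least $\epsilon$ apart. It is closed by Proposition 2.2.

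Consider such solutions. At most one of the points $(p,x_i(0))$ lies in $D$, so we may assume that $(p,x_i(0))\notin D$ for $i\ge1$. For $i\ge1$, choose $l(i)$ with $|x_i(0)-y_{l(i)}|\le\epsilon/8$. Then $\Phi_{l(i)}(p,x_i(0))>0$, and so $\xi_{l(i)}(x_i)>0$. For $i'\ne i$ and $|t|\le h$ we have $|x_{i'}(t)-y_{l(i)}|\ge3\epsilon/4$, and so $\xi_{l(i)}(x_{i'})=0$.

It follows that the $j+1$ vectors $\xi(x_i)-\xi(x_0)$ are linearly independent. Thus the superdifferential of $\phi_p$ has dimension at least $j+1$ at every point of $\Sigma_p$.

*Step 3: selection.* By Zajíček's theorem and Lemma 6.1, there is a continuous map $c:C'\to\Lambda$ whose graph misses $\Sigma$. Choose a continuous $\bar c:\Omega\to[0,\eta]^q$ with $\bar c(p\cdot t)=c(p)$ for $(p,t)\in C'\times[T_1,T_2]$. Put
$$V'(\omega,x)=V(\omega,x)+\sum_l\bar c_l(\omega)\Phi_l(\omega,x).$$
Then $V'\in\mathcal V$. If $p\in C'$, every element of $\mathcal X(G+V',p)$ satisfies (6.2). By (6.1), its restriction to $[T_1,T_2]$ solves the problem defining $\phi_p(c(p))$. Hence $G+V'\in\mathcal A(C')$. Since $\eta$ is arbitrarily small, density follows. □

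## 7. Nonintersection of entire minimizers

Proposition 6.2 counts positions at one time. In order to count minimizers, we show that generically they do not meet.

**LEMMA 7.1.** *For generic $F$, all $\omega\in\Omega$ and all $x,y\in\mathcal X(F,\omega)$,*
$$\liminf_{t\to\pm\infty}|x(t)-y(t)|=0.$$

PROOF. Let $\epsilon>0$. By Proposition 2.4, the condition
$$\operatorname{diam}\{x(0):x\in\mathcal X(F,\omega)\}<\epsilon$$
is open in $(F,\omega)$. The set of $F$ for which it holds at some phase is therefore open. It is dense by Lemma 4.1 with $V=0$. For such $F$, the condition holds on a nonempty open subset of $\Omega$, which every half-orbit visits. Now intersect these sets of integrands over $\epsilon=1,1/2,1/3,\dots$. □

**LEMMA 7.2.** *For generic $F$ and all $\omega$, two elements of $\mathcal X(F,\omega)$ that agree on $[-1,0]$ or on $[0,1]$ are identical.*

PROOF. For an integer $N\ge1$, let $\mathcal B_N$ be the set of $F$ for which some $F_\omega$ has two solutions $x,y:[-N,N]\to B(N)$ that agree on $[-1,0]$ or on $[0,1]$ and satisfy $\max|x-y|\ge1/N$. This set is closed by Proposition 2.2. We show that its complement is dense.

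Fix $F$ and $\epsilon>0$, and take $\delta$ from (B.iii) for $N+2$ and $\epsilon$. Choose a finite continuous partition of unity $\{\alpha_i\}$ on $\Omega$. Choose finitely many smooth functions $\beta_j\ge0$ supported in $B(N+2)$, whose sum is at most $1$ and equals $1$ on $B(N+1)$. All supports are taken nonempty and of diameter at most $\delta$. Pick points $\omega_i$ and $x_j$ in them, and put $\hat F_{ij}=\hat F(\omega_i,x_j,\cdot)$.

Every finite convex function on $\mathbb R^n$ is a uniform limit of smooth convex functions [1, Theorem 1]. Approximate $(1+\epsilon)\hat F_{ij}$ from above within $\epsilon/2$, and add a small positive multiple of $\sqrt{1+|u|^2}$. Since $\hat F_{ij}\ge1$ is superlinear, we obtain smooth functions $L_{ij}$ with positive definite Hessians and
$$(1+\epsilon)\hat F_{ij}\le L_{ij}\le(1+2\epsilon)\hat F_{ij}.$$
Define $G$ by
$$\hat G(\omega,x,u)=\sum_{i,j}\alpha_i(\omega)\beta_j(x)L_{ij}(u)+\Bigl(1-\sum_j\beta_j(x)\Bigr)\hat F(\omega,x,u).$$
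Then $\hat F\le\hat G\le(1+\epsilon)(1+2\epsilon)\hat F$, and $G\in\mathcal M(\Omega)$ by (2.1). For $|x|<N+1$, the function $G$ is smooth in $(x,u)$ with jointly continuous derivatives, and $\partial_u^2G>0$. By (2.1), there is $C$ such that
$$|\partial_xG(\omega,x_1,u)|\le C\hat G(\omega,x_2,u)\qquad(|x_1|,|x_2|<N+1).\tag{7.1}$$

Let $x:[-N,N]\to B(N)$ be a solution for $G_\omega$, and put $E_k=\{t:|x'(t)|\le k\}$. Let $w$ be a bounded measurable function that vanishes off $E_k$ and has integral zero. By (7.1) and dominated convergence, we may differentiate the cost of $x(t)+s\int_{-N}^tw$ at $s=0$. After integration by parts, this gives
$$\int_{-N}^N\Bigl(\partial_uG-\int_{-N}^t\partial_xG\Bigr)\cdot w\,dt=0,$$
where the derivatives are evaluated along $x$. So the expression in parentheses is almost everywhere constant on each $E_k$, and hence on $[-N,N]$. Thus $\partial_uG(\omega\cdot t,x,x')$ agrees almost everywhere with an a.c. function $\pi$ satisfying $\pi'=\partial_xG$.

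The map $\partial_uG(\omega,x,\cdot)$ is a diffeomorphism of $\mathbb R^n$, because $G$ is superlinear and $\partial_u^2G>0$. Denote its inverse by $\Psi(\omega,x,\cdot)$. Then
$$x'=\Psi(\omega\cdot t,x,\pi),\qquad\pi'=\partial_xG\bigl(\omega\cdot t,x,\Psi(\omega\cdot t,x,\pi)\bigr).$$
The right side is continuous, and locally Lipschitz in $(x,\pi)$ uniformly in $t$. Two solutions that agree on an interval have the same $\pi$ there, so they agree on $[-N,N]$. Hence $G\notin\mathcal B_N$. Every $F\notin\bigcup_N\mathcal B_N$ has the stated property. □

**PROPOSITION 7.3.** *For generic $F$ and all $\omega$, distinct elements of $\mathcal X(F,\omega)$ never meet.*

PROOF. Let $F$ satisfy the conclusions of Lemmas 7.1 and 7.2. Suppose that $x,y\in\mathcal X(F,\omega)$ meet. After a translation, $x(0)=y(0)$. By Proposition 2.5, the function $z$ equal to $x$ for $t\le0$ and to $y$ for $t\ge0$ lies in $\mathcal X(F,\omega)$. Lemma 7.2 gives $x=z=y$. □

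## 8. Proof of Theorem 1.3

Assertion (2) is the combination of Lemma 7.1 and Proposition 7.3.

To prove (3), let $F$ satisfy (2) and let $X\in\mathcal X(F,\omega)$. Suppose that (P3) fails. Then there are $K,\epsilon>0$ and $1/i$-solutions $v_i$ on intervals of length $2i$, with endpoints in $B(K)$, such that $|v_i-X|>\epsilon$ throughout. Translate the midpoints of these intervals to $0$ and apply Proposition 2.4. We obtain two entire minimizers at one phase that are at least $\epsilon$ apart at all times, contrary to (2).

We turn to (1). If $d=\infty$, apply Proposition 5.3 for every $m$. It gives $\dim\Omega_k(F)=\infty$ for generic $F$ and all $k$.

Let $d<\infty$. Proposition 5.3 with $m=d-1$ gives
$$\dim\Omega_k(F)\ge d+1-k\qquad(1\le k\le d)$$
on an open dense set. The reverse inequality is trivial for $k=1$.

Let $2\le k\le d+1$, and fix a $1$-section $P$. By Proposition 2.6 and (D2), there is a countable union $A$ of compact subsets of $P$ with
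$$\dim A\le k-2,\qquad\dim(P\setminus A)\le d-k.$$
Apply Proposition 6.2 to each of these compact sets, with $j=k-2$, and then apply Proposition 7.3. For generic $F$ we obtain $\#\mathcal X(F,p)\le k-1$ for all $p\in A$. That is,
$$\Omega_k(F)\cap P\subset P\setminus A.$$

Finitely many closed sets $P\cdot[s-1,s+1]$ cover $\Omega$. Since $\Omega_k(F)$ is invariant, its intersection with each of them is homeomorphic to a subset of $(P\setminus A)\times[-1,1]$. For $k\le d$, (D1) gives $\dim\Omega_k(F)\le d+1-k$. For $k=d+1$, the set $P\setminus A$ is empty, and so $\Omega_{d+1}(F)=\emptyset$.

In both cases, the equality $\nu(F_\omega)=d$ follows from Proposition 1.1. The last assertion of the theorem is Proposition 5.3 with $m=k-1$. □

PROOF OF COROLLARY 1.4. By Theorem 1.3, $\Omega_2(F)$ is empty for generic $F$ if $d=1$, and it is nonempty on an open dense set if $d\ge2$. Both conclusions now follow from Theorem 1.2. □

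## References

[1] D. Azagra, 'Global and fine approximation of convex functions', *Proc. London Math. Soc.* **107** (2013), 799–824.

[2] L. D. Berkovitz, 'Lower semicontinuity of integral functionals', *Trans. Amer. Math. Soc.* **192** (1974), 51–57.

[3] P. Bernard and G. Contreras, 'A generic property of families of Lagrangian systems', *Ann. of Math.* **167** (2008), 1099–1108.

[4] A. Brøndsted and R. T. Rockafellar, 'On the subdifferentiability of convex functions', *Proc. Amer. Math. Soc.* **16** (1965), 605–611.

[5] W. E, K. Khanin, A. Mazel and Ya. Sinai, 'Invariant measures for Burgers equation with stochastic forcing', *Ann. of Math.* **151** (2000), 877–960.

[6] R. Engelking, *Dimension theory* (North-Holland, Amsterdam, 1978).

[7] M. Gugat, M. Schuster and E. Zuazua, 'The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms', in: *Stabilization of distributed parameter systems: design methods and applications* (Springer, Cham, 2021), 17–41.

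[8] V. Gutev and V. Valov, 'Continuous selections and $C$-spaces', *Proc. Amer. Math. Soc.* **130** (2002), 233–242.

[9] W. Hurewicz, 'Sur la dimension des produits cartésiens', *Ann. of Math.* **36** (1935), 194–197.

[10] R. B. Israel, 'Existence of phase transitions for long-range interactions', *Comm. Math. Phys.* **43** (1975), 59–68.

[11] R. Mañé, 'Generic properties and problems of minimizing measures of Lagrangian systems', *Nonlinearity* **9** (1996), 273–310.

[12] E. Michael, 'Continuous selections avoiding a set', *Topology Appl.* **28** (1988), 195–213.

[13] P. A. Ostrand, 'Dimension of metric spaces and Hilbert's problem 13', *Bull. Amer. Math. Soc.* **71** (1965), 619–622.

[14] E. Trélat and E. Zuazua, 'Turnpike in optimal control and beyond: a survey', arXiv:2503.20342.

[15] L. Zajíček, 'On the differentiation of convex functions in finite and infinite dimensional spaces', *Czechoslovak Math. J.* **29** (1979), 340–348.

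[16] A. J. Zaslavski, 'The turnpike property for extremals of nonautonomous variational problems with vector-valued functions', *Nonlinear Anal.* **42** (2000), 1465–1498.

[17] A. J. Zaslavski, 'The turnpike property for approximate solutions of variational problems without convexity', *Nonlinear Anal.* **58** (2004), 547–569.

[18] A. J. Zaslavski, 'The turnpike result for approximate solutions of nonautonomous variational problems', *J. Aust. Math. Soc.* **80** (2006), 105–130.

[19] A. J. Zaslavski, *Turnpike properties in the calculus of variations and optimal control* (Springer, New York, 2006).
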